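# Almost sure convergence of Parzen-type samplers with candidate ranking: an exact bandwidth threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tree-structured Parzen estimator (TPE) draws $k$ candidates from a density fitted to its best observations and evaluates the one with the largest density ratio. Lee (2026) proved almost sure convergence of samplers with a non-summable exploration floor. That theorem covers $k=1$, and leaves open the case of $k\ge2$ with a prior weight of order $1/j$. We study this case on $[-1,1]^n$, with Gaussian kernels, a common deterministic bandwidth $\sigma_j$, and a good set containing a fraction $\gamma<1/2$ of the observations. For nonincreasing, slowly varying bandwidths with $\sigma_j^2\log j\to0$, we prove convergence whenever $\sum_j\sigma_j^{n(k-1)/k}/j=\infty$. No floor is needed. For $\sigma_j=a/(\log j)^g$ we obtain a complete classification: the sampler converges on every admissible objective if and only if $g<1/2$, or $g=1/2$ and $a^2\ge2nk$, or $1/2<g\le k/(n(k-1))$. In all other cases, and for $\sigma_j=j^{-\alpha}$ with $0<\alpha<1/n$, it is trapped with positive probability on some $C^\infty$ objective.

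*Key words and phrases.* Global optimization, tree-structured Parzen estimator, candidate ranking, almost sure convergence, bandwidth.

## 1. Introduction

A black-box optimizer must decide where to look using only the function values it has already seen. TPE [2, 3], a standard tool for tuning hyperparameters, splits its observations into a good set and a bad set and fits a kernel density to each. It then draws $k$ candidates from the good density and evaluates the one at which the ratio of the two densities is largest. Both densities contain a prior component, which is meant to keep the search global.

Most convergence proofs for random search bound the probability of visiting a target from below, uniformly over histories, and then apply a Borel–Cantelli lemma; see [5] and [6, Section 2.2]. Lee [1, Theorem 3.2] expresses this through an *exploration floor*: if the $j$th sampling density is at least $\delta_j$ and $\sum_j\delta_j=\infty$, the best value converges almost surely to the maximum. This covers TPE with $k=1$. For $k\ge2$, Remark 3.11 of [1] gives the sufficient condition $\sum_j(w_0^j)^k=\infty$ on the prior weights. That condition fails when the good set grows linearly, since then $w_0^j\asymp1/j$, and the effect of ranking is left as an open problem.

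Other guarantees for related methods add an exploration device, such as $\epsilon$-greedy selection [4], confidence bounds for a classifier [7], or a density-based exploration term [8]. Non-convergence is known for self-adaptive evolution strategies [9] and probabilistic direct search [10]. We know of no published result that decides the case left open in [1].

We address two questions. **RQ1 (convergence):** can a ranked sampler with prior weight of order $1/j$ converge without an exploration floor? **RQ2 (sharpness):** for which bandwidths does ranking destroy convergence?

Our answers concern the sampler of Section 2.1, with $k\ge2$ and $\gamma<1/2$. *First*, for nonincreasing, slowly varying bandwidths with $\sigma_j^2\log j\to0$, both conclusions of Lee's theorem hold provided that
$$\sum_j \frac{\sigma_j^{\,n(k-1)/k}}{j}=\infty$$
(Theorem 3.1). At $k=1$ this is the harmonic series used in [1]. The proof shows that the sampler can suppress exploration only by using up volume in the level sets of the objective, and the total volume is finite. *Second*, we construct smooth objectives that trap the sampler, in particular at the rate $j^{-1/(n+4)}$ of Scott's rule (Propositions 3.6 and 3.7). *Third*, these results give the exact threshold for the log-decay schedule, for every dimension, every $k\ge2$ and both boundary cases (Corollary 3.5).

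Section 2 defines the sampler. Section 3 develops the convergence theory, and Section 4 discusses its scope. The trapping proofs are in Appendices A and B.

## 2. Preliminaries

### 2.1. The ranked Parzen sampler

We maximize $r$ over $Q=[-1,1]^n$. Fix an integer $k\ge1$, constants $\gamma\in(0,1)$ and $w>0$, a prior density $p_0$ bounded away from $0$ and $\infty$ on $Q$, and bounded deterministic bandwidths $\sigma_j>0$. Let $\varphi_j$ be the density of $N(0,\sigma_j^2I)$, and let $K_j(\cdot,q)$ be $\varphi_j(\cdot-q)$ truncated to $Q$ and normalized.

A fixed number, at least two, of initial points is drawn from $p_0$. Given $q^1,\dots,q^j$, the $m_j=\lceil\gamma j\rceil$ points with the largest values are *good* and the others are *bad*. Equal values are ordered by independent uniform labels $\xi_i$, assigned once to each point. Put
$$L_j=\sum_{i\text{ good}}K_j(\cdot,q^i),\qquad B_j=\sum_{i\text{ bad}}K_j(\cdot,q^i),\qquad l^j=\frac{wp_0+L_j}{w+m_j},\qquad S_j=\frac{wp_0+L_j}{wp_0+B_j}.$$
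The *score* $S_j$ is a constant multiple of the TPE density ratio with uniform weights [3]. The sampler draws $k$ independent candidates from $l^j$, and $q^{j+1}$ is the first of them with maximal score.

We use $l^j$ also for the corresponding measure. Let $u_j^-(x)=l^j\{S_j<S_j(x)\}$ and $u_j^+(x)=l^j\{S_j\le S_j(x)\}$. The conditional density of $q^{j+1}$ is $f^j=l^j\sum_{t=1}^k(u_j^-)^{t-1}(u_j^+)^{k-t}$. Hence
$$k\,l^j(u_j^-)^{k-1}\le f^j\le k\,l^j(u_j^+)^{k-1}\le k\,l^j. \tag{1}$$

Also $f^j\ge l^j(u_j^+)^{k-1}>0$ almost everywhere. This gives a *restart principle*: if an event has positive probability when the first $j_0$ points are drawn from some other absolutely continuous law, it has positive probability for the sampler itself.

### 2.2. Assumptions

As in [1], we call $r$ *admissible* if it is bounded and Borel, has a unique maximizer $q^*$, and for every $\tilde r<r(q^*)$ the set $\{q\in Q:r(q)>\tilde r\}$ contains a ball around $q^*$. Let $Y_j=\max_{i\le j}r(q^i)$. The sampler is *globally convergent* if $Y_j\to r(q^*)$ almost surely for every admissible $r$.

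Lebesgue measure is $\mu$, and $c,C$ denote positive constants that may change from line to line. Besides Azuma's inequality we use two standard facts.

* *Lévy's Borel–Cantelli lemma* [11]. For adapted events, almost surely, the number that occur is finite if the sum of their conditional probabilities is finite, and is asymptotic to that sum otherwise.
* *Freedman's inequality* [12]. For a martingale started at $0$ with increments bounded by $b$, the probability that its modulus is at least $t$ while its predictable variation is at most $V$ is at most $2\exp(-t^2/(2V+2bt/3))$.

## 3. Convergence theory

### 3.1. Samplers without an exploration floor

**Theorem 3.1 (Convergence under ranking).** *Let $k\ge2$ and $\gamma<1/2$. Suppose that $\sigma_j$ is nonincreasing, $\sigma_{2j}/\sigma_j\to1$, $\sigma_j^2\log j\to0$, and*
$$\sum_j \frac{\sigma_j^{\,n(k-1)/k}}{j}=\infty. \tag{2}$$
*Then*

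(a) *for every Borel $r$, almost surely, every open ball in $Q$ is visited infinitely often;*

(b) *for every admissible $r$, $Y_j\uparrow r(q^*)$ almost surely.*

An unexplored point has score close to $1$. A candidate drawn there from the prior therefore wins when all its competitors have scores bounded away from $1$ from below. We give a name to the probability that one competitor does.

**Definition 3.2 (Exposure).** Fix $\gamma/(1-\gamma)<\theta_0<\theta<1$. The *exposure* at time $j$ is $E_j=l^j\{S_j\le\theta\}$.

We measure the quality of a point by volume. Let $v(x,\xi)$ be the probability that a uniform element of $Q\times[0,1]$ ranks below $(x,\xi)$, in the order given by $r$ and then by the label. Under the uniform law, $v$ is uniform on $[0,1]$. The numbers $v_i=v(q^i,\xi_i)$ are almost surely distinct and order the observations. Let $y_j$ be the smallest $v_i$ among the good points at time $j$.

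**Lemma 3.3 (Low exposure uses up volume).** *Let $\gamma<1/2$, and let $\sigma_j$ be nonincreasing with $\sigma_{2j}/\sigma_j\to1$. There are an integer $\Lambda\ge2$ and $c>0$ with the following property. Put $J_N=\{j:N/\Lambda\le j\le N\}$ and $\Delta_N=y_N-\min_{j\in J_N}y_j$. Almost surely, for all large $N$,*
$$\bar E_N:=\frac1N\sum_{j\in J_N}E_j\ \ge\ \frac{c\,\sigma_N^n}{\sigma_N^n+\Delta_N}. \tag{3}$$

*Proof.* Write $\sigma=\sigma_N$ and $K=K_N$, and note that $\sigma^{-1}=N^{o(1)}$. Define $\tilde L_j,\tilde B_j$ like $L_j,B_j$, but with the kernel $K$. Their sum is nondecreasing in $j$. In one step each changes by at most $C\sigma^{-n}$ pointwise and at most $C$ in $L^1$. By slow variation, the function
$$e(x)=wp_0(x)+\sum_{i\le N}\max_{j\in J_N}|K_j(x,q^i)-K(x,q^i)|$$
has integral $o(N)$. Since $\theta_0<\theta$, there is $c_*>0$ such that, at any point and for $i,j\in J_N$,
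$$\tilde L_i\le\theta_0\tilde B_i\ \text{ and }\ |\tilde L_j-\tilde L_i|+|\tilde B_j-\tilde B_i|+e\le c_*\tilde L_i\quad\Longrightarrow\quad S_j\le\theta\ \text{ and }\ L_j\ge\tilde L_i/2. \tag{4}$$

*Step 1: many parents lie near the bad region.* Let $A=\{\tilde L_N\le\theta_0\tilde B_N\}$ and $\psi(q)=\int_AK(x,q)\,dx$. For a constant $\varepsilon>0$,
$$\int_A\tilde B_N\ge N-m_N-m_N/\theta_0\ge7\varepsilon N.$$
So at least $6\varepsilon N$ observations have $\psi\ge\varepsilon$. Take $\Lambda\ge2/\varepsilon$. Then at least $5\varepsilon N$ of them were selected at steps in $J_N$.

The *parent* of a candidate is the center of the kernel from which it is drawn. Call a candidate drawn at a step $j\in J_N$ *exceptional* if it comes from the prior, lies farther than $R\sigma$ from its parent, or has a parent that has so far been good at fewer than $\delta N$ times in $J_N$. The conditional probabilities of the last event sum to at most $kN\cdot\delta N/(\gamma N/\Lambda)$. For large $R$ and small $\delta$, Azuma's inequality therefore shows that at most $\varepsilon N$ candidates are exceptional, except with probability $e^{-cN}$.

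A fixed set of at most $\delta N$ indices contains the parents of $\varepsilon N$ or more candidates with probability at most $2^{kN}(\delta\Lambda/\gamma)^{\varepsilon N}$. For small $\delta$ this is at most $4^{-N}$, so a union bound excludes all such sets.

If $\psi(q')\ge\varepsilon$ and $|q-q'|\le R\sigma$, then $\psi(q)\ge c$. Indeed, $K(\cdot,q')$ gives mass at least $\varepsilon/2$ to the part of $A$ within $C\sigma$ of $q'$, and the two kernels are comparable there.

Thus, almost surely for large $N$, there is a set $P$ of at least $\delta N$ observations, each having $\psi\ge c$ and each good at $\delta N$ or more times in $J_N$. Averaging over $J_N$ gives
$$H:=\max_{j\in J_N}\tilde L_j\ \ge\ \delta\sum_{i\in P}K(\cdot,q^i). \tag{5}$$

*Step 2: at least half of $P$ is good at time $N$.* In this case $\int_A\tilde L_N\ge cN$. Let $(1-c')N\le j\le N$. The points of $A$ where the second premise of (4) fails for $i=N$ carry at most $(Cc'+o(1))N/c_*$ of this integral. For small $c'$ we get $E_j\ge c$ for all these $j$, which proves (3).

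*Step 3: at least half of $P$ is bad at time $N$.* These points have $v_i\in[y_N-\Delta_N,y_N]$. Partition $Q$ into equal cubes of side comparable to $\sigma$. For an interval $I$, call a cube *sparse* if $\{v\in I\}$ fills at most a fraction $\tau$ of its product with $[0,1]$.

For $\delta N/8\le j\le N$, the sum over cubes of the volume times the supremum of $l^j$ is at most $C$. By (1), the next point lies in a sparse cube and has $v\in I$ with conditional probability at most $C\tau$. Take $\tau$ small, and apply Azuma's inequality to each interval with endpoints in $N^{-1}\mathbb Z\cap[0,1]$. Almost surely, for large $N$ and every such $I$, at most $\delta N/4$ observations lie in sparse cubes and have $v_i\in I$.

Choose such an $I\supset[y_N-\Delta_N,y_N]$ of length at most $\Delta_N+2/N$. The non-sparse cubes contain at least $\delta N/4$ points of $P$ and have total volume at most $2^n|I|/\tau$. Let $D$ be their $R'\sigma$-neighborhood, with $R'$ a large constant. By (5),
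$$\mu(D)\le C(\sigma^n+\Delta_N),\qquad \int_{A\cap D}H\ge cN.$$
Delete from $A\cap D$ the points where $e+\sigma^{-n}>c''H$, with $c''$ a small constant, and call the remainder $A'$. This lowers the integral by $o(N)$.

Fix $x\in A'$, and let $i$ be the last time in $J_N$ with $\tilde L_i(x)\ge\theta_0H(x)/4$. We claim that $\tilde L_i(x)\le\theta_0\tilde B_i(x)$. For $i=N$ this is the definition of $A$. For $i<N$, the one-step bound gives $\tilde L_i(x)\le\theta_0H(x)/2$. The maximum defining $H(x)$ is attained no later than $i$, so $\tilde L_i(x)+\tilde B_i(x)\ge H(x)$, and the claim follows.

Consequently (4) applies to all $j\in J_N$ with $|j-i|\le c\sigma^nH(x)$. Since $\sigma^nH\le CN$,
$$\sum_{j\in J_N}L_j(x)\mathbf 1\{S_j(x)\le\theta\}\ge c\,\sigma^nH(x)^2.$$
Integration and the Cauchy–Schwarz inequality give
$$\bar E_N\ge\frac{c\sigma^n}{N^2}\int_{A'}H^2\ge\frac{c\sigma^n}{\mu(D)}.\qquad\square$$

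*Proof of Theorem 3.1.* For (a), it suffices to show that each rational ball $U\subset Q$ is visited almost surely, since the observations are then dense. Work on the event that $U$ is never visited.

On the concentric ball of half the radius, $L_j+B_j\le Cj\sigma_j^{-n}e^{-c/\sigma_j^2}\to0$. Hence $S_j>\theta$ there for large $j$. By (1), the conditional probability of visiting $U$ is then at least $cE_j^{k-1}/j$. Lévy's lemma gives $\sum_jE_j^{k-1}/j<\infty$, and Jensen's inequality gives
$$\bar E_N^{\,k-1}\le\sum_{j\in J_N}E_j^{k-1}/j. \tag{6}$$
In particular $\bar E_N\to0$. By (3), for all large $N$,
$$\Delta_N>0,\qquad\sigma_N^n\le C\bar E_N\Delta_N. \tag{7}$$

The first inequality says that each late $y_j$ exceeds an earlier value in its own window. By induction on $j$, it follows that $y_j\ge\min_{i\in J_N}y_i$ for all $j\ge N$ when $N$ is large.

Let $N_t$ minimize $y_j$ over $\Lambda^{t-1}\le j\le\Lambda^t$. For large $t$ we then have $y_j\ge y_{N_t}$ for all $j\ge\Lambda^{t-1}$. Therefore $\Delta_{N_t}\le y_{N_t}-y_{N_{t-1}}$, and $\sum_t\Delta_{N_t}<\infty$. The windows $J_{N_t}$ have bounded overlap, so (6) gives $\sum_t\bar E_{N_t}^{\,k-1}<\infty$. By (7) and Hölder's inequality, summing over large $t$,
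$$\sum_t\sigma_{N_t}^{\,n(k-1)/k}\le C\Big(\sum_t\bar E_{N_t}^{\,k-1}\Big)^{1/k}\Big(\sum_t\Delta_{N_t}\Big)^{(k-1)/k}<\infty.$$
As $\sigma_j$ is nonincreasing, this contradicts (2). The event is therefore null, which proves (a). Part (b) follows from (a) and admissibility. $\square$

**Remark 3.4 (Relation to [1]).** No floor argument can give Theorem 3.1. If $p_0$ is uniform, $S_j$ is almost surely real analytic and nonconstant, so its level sets are null. Then $u_j^+(x)\to0$ as $x$ approaches a minimizer of $S_j$. By (1), the only exploration floor is $\delta_j=0$ when $k\ge2$.

### 3.2. An exact threshold for the log-decay schedule

**Corollary 3.5 (Schedule threshold).** *Let $k\ge2$, $\gamma<1/2$, and $\sigma_j=a/(\log j)^g$ with $a,g>0$. The sampler is globally convergent if and only if one of the following holds:*

(i) $g<1/2$;

(ii) $g=1/2$ *and* $a^2\ge2nk$;

(iii) $1/2<g\le k/(n(k-1))$.

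*In every other case it fails with positive probability on an admissible $C^\infty$ objective.*

The necessity rests on two propositions.

**Proposition 3.6 (Trapping for fast decay).** *Let $k\ge2$, $0<\gamma<1$, $0<\alpha<1/n$, and $g>\max\{1/2,\ k/(n(k-1))\}$. If $j^{-\alpha}\le\sigma_j\le(\log j)^{-g}$ for all large $j$, there is an admissible $r\in C^\infty(Q)$ with $\mathbb P(\lim_jY_j<r(q^*))>0$.*

*Proof.* See Appendix A. $\square$

**Proposition 3.7 (Trapping at the critical exponent).** *Let $k\ge2$, $\gamma<1/2$, and $\sigma_j=a/\sqrt{\log j}$ with $a^2<2nk$. There is an admissible $r\in C^\infty(Q)$ with $\mathbb P(\lim_jY_j<r(q^*))>0$.*

*Proof.* See Appendix B. $\square$

*Proof of Corollary 3.5.* Cases (i) and (ii) combine two observations from [1, Lemma 3.5 and Remark 3.11]. Since $Q$ has squared diameter $4n$, we have $l^j\ge c\,e^{-2n/\sigma_j^2}$. All $k$ candidates thus fall in a given ball with probability at least $c\exp(-2nk(\log j)^{2g}/a^2)$. In these two cases the bound is not summable, and Lévy's lemma applies.

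Case (iii) is Theorem 3.1. The remaining cases follow from Proposition 3.7 and from Proposition 3.6, applied with a slightly smaller $g$. $\square$

## 4. Discussion and conclusion

With one candidate, the prior alone gives convergence for every bandwidth [1, Corollary 3.9]. With two or more, the bandwidth decides the matter, and not monotonically. For $n=1$, $k=2$ and $a<2$, the sampler is globally convergent for $g<1/2$ and for $1/2<g\le2$, but not for $g=1/2$ or $g>2$.

The two failures have different causes. At $g=1/2$, the Gaussian tails of bad observations lower the score of regions that have never been visited. For fast decay, unvisited regions keep a neutral score, but they almost never face competitors that score lower.

The results assume one deterministic bandwidth for both densities, uniform kernel weights and a linearly growing good set. They do not cover data-dependent bandwidths. Capped good sets are treated in [1, Remark 3.11]. We have shown that (2) is exact among log-decay schedules with $g>1/2$, and we do not claim that it is necessary for every sequence. The counterexamples are worst-case constructions and give no useful lower bound on the trapping probability.

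## Appendix A. Proof of Proposition 3.6

The objective offers an infinite sequence of slightly better blocks. Each block is divided into many cells, which become bad one at a time, so the exposure stays small. Fine holes in the objective control the ranking, and through it the time at which each block fills with points.

We first let the value of a point depend on an independent uniform mark. Section A.6 removes the marks.

### A.1. Construction

Put $\kappa=k/\gamma>2$ and $\lambda=\kappa-1>1$. Choose $\zeta$ with $1/(k-1)<\zeta<\min\{2,ng-1\}$. Then choose $0<\varepsilon<1/20$ with
$$2\varepsilon<\zeta,\qquad4\varepsilon<2g-1,\qquad\zeta<ng-1-(n+7)\varepsilon.$$
Let $M$ be even with $\varepsilon M\ge12$, and let $M'=4M+1$.

The run will pass through phases $s\ge s_0$, where $s_0$ is large. Constants do not depend on $s_0$, and $o(1)$ refers to $s_0\to\infty$, uniformly in $s\ge s_0$. Write
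$$\Lambda_s=s^\varepsilon,\qquad\eta_s=s^{-\zeta},\qquad\delta_s=s^{-g+\varepsilon/2}.$$
A quantity is *negligible* in phase $s$, written $\mathrm{neg}$, if it is $O(\exp(-s^c))$ for a fixed $c>0$. Since $\zeta(k-1)>1$,
$$\sum_{s\ge s_0}(\eta_s^{k-1}+s^{-2})\log s=o(1). \tag{8}$$

**Blocks.** For $2^m\le b<2^{m+1}$, write $b-2^m$ in base $2^n$ with $\lceil m/n\rceil$ digits, most significant first. Regard the digits as vectors $d_i\in\{0,1\}^n$, and set
$$x_b=\frac{e_1}{m}+\frac1{4m^2}\sum_i2^{-(1+\varepsilon)i}d_i.$$
For $s_0\le t<b$,
$$|x_t-x_b|\ge d_{tb}:=\big(\min\{b-t,t\}\,t^{-1-2\varepsilon}\big)^{1/n}. \tag{9}$$
Indeed, if $t$ and $b$ have the same $m$ and first differ at digit $i$, then $b-t\le Ct2^{-ni}$ and the distance is at least $cm^{-2}2^{-(1+\varepsilon)i}$. Otherwise the distance is at least $c/(\log t)^2$.

For $b\ge s_0$, let $D_b$ be the cube centered at $x_b$ with volume
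$$v_b=b^{-1-3\varepsilon}\quad(b\text{ odd}),\qquad v_b=b^{-1-4\varepsilon}\quad(b\text{ even}).$$
The diameters of $D_t$ and $D_b$ are $o(d_{tb})$. Multiples such as $2D_b$ denote concentric dilates. Divide $D_b$ into $n_b$ equal cubic *cells* of side comparable to $b^{-g+\varepsilon}$. For $1\le i\le4$, let $D_b^i$ be the union of these cells, each shrunk about its center by the factor $i/5$.

**Levels.** Let $R_s=(\log s)^{-1/2}$. Put $Z_0=b+i/(n_b+1)$ on the $i$th cell of $D_b$. At other points $x\ne0$, put $Z_0(x)=\min\{s\ge s_0:|x|>R_s\}$. Thus
$$V_s:=\{Z_0>s\}=\{|x|\le R_s\}\setminus\bigcup_{b<s}D_b,$$
apart from the origin. Split $V_s$ into three classes: the *bulk* $D_s$, the *front*
$$F_s=\bigcup_{s<b\le s+M}D_b\ \cup\bigcup_{s+M<b\le s+M'}D_b^2,$$
and the remaining *reservoir* $W_s$. Define $\chi_s=0$ outside $V_s$, and on $V_s$ by the following table.

| | bulk | front | reservoir |
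|---|---|---|---|
| $s$ even | 2 | 1 | 0 |
| $s$ odd | 1 | 0 | 2 |

Let
$$\beta_s(x)=\frac1{s_0}-\frac1{s+\chi_s(x)/3}.$$
This is increasing in $s$ and lies in $[0,1/s_0)$. Its values on different classes differ by at least $cs^{-2}$. A point $x$ with mark $u\in[0,1]$ has the value, or *level*,
$$Z(x,u)=\min\big\{Z_0(x),\ \min\{s\ge s_0:u<\beta_s(x)\}\big\},$$
where $\min\emptyset=\infty$. Hence $\{Z>s\}=\{x\in V_s,\ u\ge\beta_s(x)\}$. The marks $U_i$ are independent and uniform. In this appendix, $y_j$ is the lowest level of a good point.

**Phases.** Let $T_j=\sum_{i<j}f^i$ be the cumulative sampling density, extended by zero outside $Q$, so that $\int T_j=j$. Start at $j_0=j_{s_0}=\lceil e^{s_0}\rceil$. Let $j_{s+1}$ be the first $j>j_s$ with
$$\int_{V_{s+1}}(1-\beta_{s+1})T_j\ge(1+(s+1)^{-3})\gamma j.$$
Phase $s$ consists of the steps $j\to j+1$ with $j_s\le j<j_{s+1}$. Put
$$\kappa_s=\kappa\Big(1-\frac1{s_0}+\frac1s\Big),\qquad G_s(j)=\prod_{j_s\le i<j}\Big(1+\frac{\kappa_s}i\Big),\qquad G_s=G_s(j_{s+1}),$$
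and set $G_t=\Lambda_t^2$ for $t<s_0$.

Define a reference density $\rho_j$ that is multiplied by $1+\kappa_s/j$ at each step of an even phase and is constant during odd phases. Let $h_j=T_j/\rho_j$. In phase $s$, for $s\le b\le s+M'$, let $\Gamma_b(j)$ be the product of the $G_t$ over odd $t\in[b-M',s)$, multiplied by $G_s(j)$ if $s$ is odd.

We prescribe $h_{j_0}=\Gamma_b(j_0)$ on $D_b^2$ for $s_0\le b\le s_0+M'$, $h_{j_0}=1$ on the rest of $V_{s_0}$, and $h_{j_0}=0$ elsewhere. The condition $\int T_{j_0}=j_0$ fixes $\rho_{j_0}$. We draw the first $j_0$ points independently from $T_{j_0}/j_0$, as the restart principle allows.

### A.2. The induction

Let $c_1=(1-\alpha n)/4$. Let $\mathcal C_j$ be the event that
$$\Big|\sum_{i\le j}K_j(x,q^i)\mathbf 1_H(q^i,U_i)-\iint K_j(x,q)\mathbf 1_H(q,u)T_j(q)\,du\,dq\Big|\le j^{1-c_1}$$
for all $x\in Q$ and all sets $H=\{Z>y\}$ or $\{Z\ge y\}$ with $y\le j$. Integration in $x$ gives corresponding estimates for counts.

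The probability that $\mathcal C_j$ fails while $\sup T_j\le j(\log j)^3$ is at most $\exp(-j^c)$. To see this, apply Freedman's inequality with increments $Cj^{\alpha n}$ and variation $Cj^{1+\alpha n}(\log j)^3$. There are polynomially many sets $H$, and a polynomially fine net in $x$ suffices.

We prove the following for $j_s\le j\le j_{s+1}$, assuming $\mathcal C_i$ for $j_0\le i<j$.

* **(I1)** For $s\le b\le s+M'$, we have $h_j\le\Gamma_b(j)\log s$ on $D_b$. If $b>s$ or $j=j_s$, we also have $h_j\ge\Gamma_b(j)/\log s$ on $D_b^1$.
* **(I2)** $h_j\le\Lambda_s^{M+2}\log s$ on $V_s\setminus\bigcup_{s\le b\le s+M'}D_b^3$.
* **(I3)** $j_s\ge e^s$ and $G_s(j)\le\Lambda_s^2$. For $t<s$ we have $G_t\le\Lambda_t^2$, and also $G_t\ge\Lambda_t^{1+1/(2\lambda)}$ if $t$ is odd.
* **(I4)** $\int_{V_s}(1-\beta_s)T_j\ge(1+s^{-3})\gamma j$, and $T_j\le js^3$ everywhere.

At $j_0$ these hold by construction, with the last bound following from (11) below. Assume that they hold up to time $j$. By (I3), $j/j_s\le\Lambda_s^2$, so $\sum1/i\le C\log s$ over the phase so far. Also $\sigma_j\le s^{-g}$, so powers $j^{-c}$ and Gaussian tails beyond $\delta_s$ are negligible.

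Put $A_b(j)=v_b\rho_j\Gamma_b(j)$. The ratio $\Gamma_{b+1}/\Gamma_b$ equals $1$ for odd $b$ and $1/G_{b-M'}$ for even $b$. Hence, up to factors $1+o(1)$, for $s\le b<s+M'$,
$$\frac{A_{b+1}}{A_b}=\Lambda_s^{-1}\quad(b\text{ odd}),\qquad\Lambda_s^{-1}\le\frac{A_{b+1}}{A_b}\le\Lambda_s^{-1/(2\lambda)}\quad(b\text{ even}). \tag{10}$$

Moreover $\Gamma_s\ge c\Lambda_s^{2M}$, and $\Gamma_b\le C\Lambda_s^{-M/2}\Gamma_s$ for $b>s+M$. By (I1) and (I2), therefore, $h_j\le s^{-5}\Gamma_s(j)$ on $V_s\setminus\bigcup_{s\le b\le s+M}D_b^3$. Since $\gamma j_s\le\int_{V_s}T_{j_s}\le j_s$, (I1) and (10) give $A_s(j_s)=s^{o(1)}j_s$. It follows that $\rho_j\ge js^{-C}$ and
$$T_j\le js^{1+7\varepsilon}\ \text{ on }V_s,\qquad T_j\le js^{-3}\ \text{ on }V_s\setminus\bigcup_{s\le b\le s+M}D_b^3. \tag{11}$$
In particular, each cell of these blocks has $T_j$-mass at most $j\eta_s$.

Finally, define the normalized mass ahead of the bulk,
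$$z_j=\frac1{\gamma j}\int_{V_s\setminus D_s}(1-\beta_s)T_j.$$
Since $A_{s+1}(j)=A_{s+1}(j_s)G_s(j)$, (I1), (10) and (11) give
$$z_j=s^{o(1)}\,\frac{A_{s+1}(j_s)}{A_s(j_s)}\Big(\frac j{j_s}\Big)^{\kappa_s-1}. \tag{12}$$
In particular $\eta_s=o(z_j)$.

### A.3. One step of the sampler

Let $j<j_{s+1}$ and assume $\mathcal C_j$. By (I4) and (11), $s<y_j\le s+M+1$. The good set lies between the observations in $\{Z>y_j\}$ and those in $\{Z\ge y_j\}$.

Thus, for $|x|\le1/2$, the event $\mathcal C_j$ bounds $L_j/j$ above and below by the corresponding Gaussian convolutions. It also gives $(L_j+B_j)/j=\varphi_j*T_j/j+\mathrm{neg}$. Let $\nu\ge1/j$ be a negligible bound for the errors.

Call $x$ *thin* if $|x|>1/2$ or $\varphi_j*T_j(x)\le j\sqrt\nu$. At thin points, $l^j$ and $f^j$ are negligible. At other points,
$$\pi_j:=\frac{S_j}{1+S_j}=\frac{L_j}{L_j+B_j}+\mathrm{neg}.$$

Call a point *safe* if it is not thin and lies in $D_b^4\cap\{Z_0>y_j\}$ for some $s\le b\le s+M$. At most one cell has $Z_0=y_j$. By (11),
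$$l^j(\text{unsafe points})\le C\eta_s,\qquad\pi_j\ge3/4\ \text{ at safe points}. \tag{13}$$
Good points of level below $s+1$ lie in $D_s$, and the other good points lie outside $D_s$. Counting them shows that the safe points in $D_s$ have $l^j$-mass $1-\min\{z_j,1\}+O(\eta_s)$. The other safe points have mass $\min\{z_j,1\}+O(\eta_s)$.

Call the step *regular* if $z_j\le1-s^{-3}$. Then $y_j<s+1$. Let $\mathcal B$ be the $\delta_s$-ball around a point $x$ that is not thin. In a regular step,
$$\pi_j(x)\le\sup_{\mathcal B\cap V_s}(1-\beta_s)+\mathrm{neg},$$
with $\sup\emptyset=0$. If $\mathcal B$ lies in one class and in $\{Z_0>y_j\}$, then $\pi_j(x)=1-\beta_s(x)+\mathrm{neg}$. The classes are therefore ranked as in the table, with smaller $\chi_s$ winning.

Now (1) yields four bounds, which hold trivially at thin points. The first holds at every step, and the others at regular steps:
$$
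\begin{aligned}
\text{(a)}\quad&f^j\le\tfrac{\kappa_s}j\,\varphi_j*(\mathbf 1_{V_s}T_j)+\mathrm{neg}&&\text{everywhere};\\
\text{(b)}\quad&f^j\ge\tfrac{\kappa_s}j(1-Cz_j)_+\,\varphi_j*T_j-\mathrm{neg}&&\text{if }\mathcal B\subset F_s;\\
\text{(c)}\quad&f^j\ge\tfrac{\kappa_s}j(1-Cs^{-2})\,\varphi_j*T_j-\mathrm{neg}&&\text{if $s$ is even and }\mathcal B\subset W_s;\\
\text{(d)}\quad&f^j\le\tfrac Cj\eta_s^{k-1}\,\varphi_j*(\mathbf 1_{V_s}T_j)+\mathrm{neg}&&\text{if $s$ is odd and }\mathcal B\cap(D_s\cup F_s)=\emptyset.
\end{aligned}
$$
For (a), use $1-\beta_s\le\kappa_s/\kappa$. In (b), the point beats every safe point of the bulk. In (c), it beats every point that is not thin and is farther than $\delta_s$ from $W_s$; by (11), the other points have mass $O(s^{-3})$. In (d), it loses to every safe point.

### A.4. Closing the induction

**Duration of a phase.** By (13), the selected point is safe with probability $1-O(\eta_s)$. Together with (a) and (11), this proves (I4) at time $j+1$.

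The selected point lies in $V_s\setminus D_s$ with probability at least $\min\{z_j,1\}-C\eta_s$. In a regular step this holds because safe points of the front beat safe points of the bulk. In an irregular step it holds because the safe part of the bulk has mass $O(\eta_s)$.

We have $0\le\beta_{s+1}-\beta_s\le Cs^{-2}$. By (11) and the definition of $j_{s+1}$, it follows that $z_j\le1+Cs^{-2}$ throughout the phase, and $z_j\ge1$ at its end. Since $\gamma<1$ and $\eta_s=o(z_j)$, we obtain $z_{j+1}\ge(1+c/j)z_j$. Hence, within the phase,
$$\sum_iz_i/i\le C,\qquad\sum_{i\text{ irregular}}1/i\le Cs^{-2}. \tag{14}$$

By (10), (12) and $z_j\le2$, we have $G_s(j+1)\le\Lambda_s^{\kappa/\lambda+o(1)}\le\Lambda_s^2$. In particular, the phase cannot last forever.

Once (I1) and (I2) are proved below, (12) also applies at the end of the phase. It gives $j_{s+1}\ge ej_s$, and $G_s=\Lambda_s^{1+1/\lambda+o(1)}$ for odd $s$. This yields (I3).

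**A comparison principle.** We use the standard random-walk representation of a linear recursion. Fix the history. Suppose that $0\le\vartheta_i\le\kappa/i$ and
$$T_{i+1}\le T_i+\vartheta_i\,\varphi_i*T_i+\mathrm{neg}\quad\text{on a set }\Omega_i,\qquad I\le i<J.$$
Start an auxiliary walk at $X_J=x$ and run it backwards. To pass from $X_{i+1}$ to $X_i$, add an independent $N(0,\sigma_i^2I)$ jump with probability $\vartheta_i/(1+\vartheta_i)$, and otherwise stay put. Stop at the largest $\tau>I$ with $X_\tau\notin\Omega_{\tau-1}$, or at $\tau=I$ if there is none. Iteration gives
$$T_J(x)\le\mathbb E\Big[T_\tau(X_\tau)\prod_{\tau\le i<J}(1+\vartheta_i)\Big]+\sum_{I\le i<J}\mathrm{neg}\prod_{i<i'<J}(1+\vartheta_{i'}).$$
The same holds with reversed inequalities and negative errors.

We take the $\vartheta_i$ from (a)–(d). When no better bound is available, we use (a) for upper bounds and $\vartheta_i=0$ for lower bounds. After division by the reference growth, the errors from phase $t$ are negligible in $t$, because $\rho_i\ge it^{-C}$.

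If $\mathcal V$ bounds both $\sum_i\vartheta_i\sigma_i^2$ and $\max_i\sigma_i^2$, the walk ever moves farther than $d$ with probability at most $Ce^{-cd/\sqrt{\mathcal V}}$. This follows from the exponential maximal inequality with parameter $\mathcal V^{-1/2}$ in each coordinate.

**Blocks before they join the front.** Let $b>s_0+M'$. We claim that $c\le h\le C$ on $2D_b$ at time $j_{b-M'}$.

For $t<b-M'$, the complement of $W_t$ is contained in the union of $\{|x|>R_t\}$ and the blocks of index at most $t+M'$. Its distance from $2D_b$ is at least $cd_{tb}$. This follows from (9), since $d_{tb}$ is decreasing in $t$ and changes by a bounded factor when $t<b$ moves by at most $M'$.

For the walk run back through phase $t$, we may take $\mathcal V=C\min\{b-t,t\}\,t^{-2g}\log t$. Then $d_{tb}^2/\mathcal V\ge t^c$. It suffices to check this when $\min\{b-t,t\}$ equals $1$ or $t$, where it follows from $ng>1+2\varepsilon$ and $2g-1>4\varepsilon$ respectively.

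So the probability that the walk comes within $\delta_t$ of the complement of $W_t$ during phase $t$ is negligible in $t$. At such a time, $h\le t^C$. Otherwise the walk ends where $h_{j_0}=1$. By (a), (c), (d), (8) and (14), the growth products for both the upper and the lower bound are within constant factors of the growth of $\rho$. This proves the claim.

**Blocks in the front or bulk.** Let $s\le b\le s+M'$, and run the walk from time $j+1$ back to the start of phase $\max\{s_0,b-M'\}$. At that time $h$ is comparable to $\Gamma_b$ on $D_b^2$ and to $1$ on $2D_b\setminus D_b^2$, by the claim or by the initial condition. At most $M'+1$ phases are involved. The walk therefore moves more than $\delta_s$ only with negligible probability. We obtain three bounds.

* By (a), $h_{j+1}\le C\Gamma_b(j+1)$ on $\frac32D_b$.
* If $b>s$, then (b) and (14) give $h_{j+1}\ge c\Gamma_b(j+1)$ on $D_b^1$.
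* From $\frac32D_b\setminus D_b^3$, the walk stays away from $D_b^2$, so (d) applies in odd phases $t<b-M$. At most $M/2+1$ further odd phases occur. Hence $h_{j+1}\le C\Lambda_s^{M+2}$ on this set.

The first two bounds, with the claim, prove (I1), including at the start of the next phase.

**The rest of the reservoir.** Let $H_j$ be the supremum of $h_j$ over the set in (I2). At points of that set outside all the cubes $\frac32D_b$ with $s\le b\le s+M'$, (a) and (d) give
$$h_{j+1}\le(1+\epsilon_j)H_j+\mathrm{neg}/j.$$
Here $\sum_j\epsilon_j=o(1)$ over the whole run, by (8) and (14). Inside those cubes, the third bound above applies. The set in (I2) shrinks at each change of phase. Thus $H_{j+1}\le C\Lambda_s^{M+2}$, which proves (I2) and completes the induction.

In particular, with probability $1-o(1)$, all the events $\mathcal C_j$ hold.

### A.5. The sampler does not escape

All good points lie in $\{|x|\le1/4\}$, and $g>1/2$. On $\{|x|>1/2\}$, therefore, $L_j=o(1)$, $l^j\le C/j$ and $\pi_j\le2/3$.

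By (13), a candidate in this region can win only if all the others are unsafe. This has conditional probability at most $C\eta_s^{k-1}/j$. By (8), the sum over all steps is $o(1)$.

Fix $s_0$ large. By (I3), each $j_s$ is at most a deterministic $\bar\jmath_s$. The restart principle shows that, for the sampler with marks and its original initialization, the event
$$\mathcal E=\{|q^j|\le1/2\text{ for all }j,\ \text{ and }y_j>s\text{ for all }s\ge s_0,\ j\ge\bar\jmath_s\}$$
has probability $p>0$.

### A.6. A deterministic smooth objective

For $m\ge1$, let $O_m=\{2^{-m-1}<|x|\le2^{-m}\}$. Choose nondecreasing integers $s_m^+\ge\sup_{O_m}Z_0$.

Up to any fixed time, the sampling densities are bounded by a deterministic constant. We can therefore choose nondecreasing integers $s_m^-\to\infty$, with $s_m^-=0$ or $s_0\le s_m^-\le s_m^+$, that grow so slowly that the following holds with probability at least $1-p/4$: for every $m$, no point of index at most $\bar\jmath_{s_m^-}$ lies in $O_m$. Here $\bar\jmath_0=0$ and $s_0^-=0$.

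Partition each $O_m$ into finitely many pieces with null boundaries, on each of which $Z(x,\cdot)$ does not depend on $x$. Choose a compact subset of the interior of each piece. If the pieces are small enough and the compact sets large enough, the following holds with probability at least $1-p/4$: for every $m$, the points in $O_m$ of index at most $\bar\jmath_{s_m^+}$ lie in distinct pieces and inside the compact sets.

Give each piece an independent uniform mark $U$. Using cutoff functions, construct a smooth $\hat Z\ge0$ on $Q\setminus\{0\}$ that equals $\max\{Z(x,U),s_m^-\}$ on each compact set and satisfies $s_{m-1}^-\le\hat Z\le s_m^+$ on $O_m$.

Couple the run on $\hat Z$ with the marked run. The first point to hit a piece of $O_m$ uses the mark of that piece if its index is at most $\bar\jmath_{s_m^+}$. All other points receive fresh marks.

Consider the intersection of $\mathcal E$ with the two events above. There, a point can have different values in the two runs only if, for some $s$, both values are at most $s$ and its index exceeds $\bar\jmath_s$. Such a point is never good in either run. By induction, the two runs coincide. Averaging over the marks, we find a deterministic $\hat Z$ whose run stays in $\{|x|\le1/2\}$ with probability at least $p/2$.

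Let $\Psi$ be smooth, equal to $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and strictly increasing in between. Since $\hat Z\to\infty$ at the origin, each $\Psi(\hat Z-i)$ extends smoothly to $Q$. For positive $\epsilon_i$ decreasing fast enough,
$$r_0=\sum_{i\ge0}\epsilon_i\Psi(\hat Z-i)$$
belongs to $C^\infty(Q)$, takes values in $[0,1]$, and is a strictly increasing function of $\hat Z$. It generates the same run as $\hat Z$.

Finally, modify $r_0$ smoothly near $\frac34e_1$ so that it has a unique maximum there, of value $2$. With positive probability the run never sees the modification, and $\lim_jY_j\le1$. $\square$

## Appendix B. Proof of Proposition 3.7

Since $a^2<2nk$ and $k\ge2$, there are interior points $x_0,x_1$ of $Q$ with
$$\frac1k<\frac{|x_1-x_0|^2}{2a^2}<1.$$
Translate $x_0$ to the origin, and first run the sampler on $r_0(x)=-|x|^2$. Fix a small $\rho>0$, and let $O=\{|x|\le\rho\}$.

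### B.1. The good set can stay in $O$

Draw the first $j_0$ points uniformly from $O$, with $j_0$ large. Stop if the number of points outside $O$ exceeds $(1-\gamma)j-1$. Before that time, all points outside $O$ are bad. Fix a small $\varepsilon>0$, and then a much smaller $\varepsilon'>0$.

Each kernel gives mass $O(\varepsilon')$ to a spherical shell whose thickness is $O(\varepsilon')$ times its bandwidth. By (1), Azuma's inequality and a net of radii, the following has probability tending to $1$ as $j_0\to\infty$: for every $j\ge j_0$, each shell about the origin of thickness $\varepsilon'\sigma_j$ contains at most $\varepsilon j$ observations.

Call a selected point $x\notin O$ *high* if $B_j(x)\le\varepsilon L_j(x)$ when it is selected. At most $C\varepsilon N$ points are high up to time $N$. To see this, discard the first $\varepsilon N$ steps and partition $Q$ into cubes of side comparable to $\sigma_N$. Consider the last high point $x$ in a cube. The earlier high points in that cube are bad, so their number is at most
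$$C\sigma_N^nB_j(x)\le C\varepsilon\sigma_N^nL_j(x).$$
Summing the Gaussian bounds on $L_j$ over the cubes gives $C\varepsilon N$, and there are only $o(N)$ cubes.

Next we bound the probability of selecting a point outside $O$ that is not high. Write $\sigma=\sigma_j$, and let $R\le\rho$ be the largest norm of a good point. Write the point as $x=(\rho+t)e$ with $|e|=1$, and let $x^*=(\rho-t)e$. Outside a set of $l^j$-mass $C\varepsilon$, we have:

* $\varepsilon'\sigma\le t\le\sigma/\varepsilon'$;
* $L_j(x)\ge\varepsilon j$;
* at least half of $L_j(x)$ comes from points of norm at most $R-\varepsilon'\sigma$.

The last property follows from the shell estimate.

Let $W=\exp(2t(\rho-R)/\sigma^2)\ge1$. The identity
$$K_j(x^*,q)/K_j(x,q)=\exp\big(2t(\rho-e\cdot q)/\sigma^2\big)$$
gives $L_j(x^*)\ge(1+c)WL_j(x)$, where $c>0$ depends on $\varepsilon'$.

Bad points have norm at least $R$. Those within $\sigma^{3/4}$ of $x$ therefore satisfy $e\cdot q\ge R-C\sigma^{3/2}$, and the others contribute $o(j)$ to $B_j(x^*)$. Since $x$ is not high, $B_j(x)\ge\varepsilon^2j$. Thus $B_j(x^*)\le(1+o(1))WB_j(x)$.

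It follows that $S_j(x^*)>S_j(x)$ and $l^j(x^*)\ge l^j(x)$. By (1), $f^j(x^*)\ge f^j(x)$. The map $x\mapsto x^*$ is injective, takes these points into $O$, and has Jacobian $1-o(1)$. The probability in question is therefore at most $1/2+C\varepsilon$.

By Azuma's inequality, with probability tending to $1$, the number of points outside $O$ is at most $(1/2+C\varepsilon)N$ at every time $N$ up to stopping. Since $\gamma<1/2$, for small $\varepsilon$ the stopping time is then infinite. With positive probability, all good points lie in $O$ at all times $j\ge j_0$.

### B.2. The tails of the bad points hide $x_1$

Work on this event, and put $\|x\|=|x|/(\sqrt2a)$. The following estimates hold almost surely for large $j$, uniformly in $x$. The constants in $O(\rho)$ do not depend on $\rho$. First,
$$K_j(x,q)=j^{-\|x-q\|^2+o(1)},\qquad l^j(x)=j^{-\min\{\|x\|^2,1\}+O(\rho)}. \tag{15}$$
Partition $Q$ into finitely many cubes of side comparable to $\rho$. Lévy's lemma converts bounds on sampling probabilities into bounds on the counts in these cubes.

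Let $\|x\|\le1$, and take a cube outside $O$ within $O(\rho)$ of $x/(k+1)$. All $k$ candidates fall in it with probability at least $j^{-k\|x\|^2/(k+1)^2-O(\rho)}$. Its points are bad, so $B_j(x)\ge j^{1-k\|x\|^2/(k+1)-O(\rho)}$. Hence
$$S_j(x)\le j^{-\|x\|^2/(k+1)+O(\rho)}\qquad(\|x\|\le1). \tag{16}$$

Suppose that, for some $\omega\in[1,k]$,
$$f^j(x)\le j^{-\min\{\omega\|x\|^2,1\}+O(\rho)}\quad\text{on }Q. \tag{17}$$
By (1) and (15), this holds for $\omega=1$. Sum the contributions of the cubes, using
$$\min_q\big(\omega\|q\|^2+\|x-q\|^2\big)=\frac{\omega\|x\|^2}{\omega+1}.$$
For $\|x\|\le1$, this gives $wp_0(x)+B_j(x)\le j^{1-\omega\|x\|^2/(\omega+1)+O(\rho)}$, and therefore $S_j(x)\ge j^{-\|x\|^2/(\omega+1)-O(\rho)}$.

Compare this with (16). If $\|x\|\le1$ and $S_j(x')\le S_j(x)$, then
$$\|x'\|^2\ge\frac{\omega+1}{k+1}\|x\|^2-O(\rho).$$
By (1) and (15),
$$f^j(x)\le j^{-\omega'\|x\|^2+O(\rho)}\quad(\|x\|\le1),\qquad\omega'=1+\frac{(k-1)(\omega+1)}{k+1}. \tag{18}$$
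For $\|x\|>1$ we still have $f^j(x)\le j^{-1+O(\rho)}$. Thus (17) holds with $\omega'$ in place of $\omega$.

Since $k-\omega'=\frac{k-1}{k+1}(k-\omega)$, a number of iterations independent of $\rho$ gives $\omega'\|x_1\|^2>1$. For small $\rho$, the bound (18) is then summable in $j$, uniformly on a ball around $x_1$. That ball is visited only finitely often. By countability, some fixed smaller ball is never visited with positive probability. By the restart principle, the same is true under the original initialization.

Modify $r_0$ smoothly inside the smaller ball so that it has a unique maximum there, of value $1$. The run is unchanged until it enters that ball. With positive probability, therefore, $\lim_jY_j\le0<1$. $\square$
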